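# Identifiability of the location-scale model for profile control charts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profile control charts based on $L$-1 regression split each curve into a random center, a reference profile and a stationary error multiplied by a reference deviation function. This paper determines when that decomposition is unique. The curves are observed on a fixed interval, and the center may depend on the errors in any way. For errors with finite variance and decaying correlation, the standard deviation function is identified outside three explicit families. One has an exponential scale, and the other two have correlations of the form $\cosh(\kappa u)/\cosh(\lambda u)$. A complete classification is also obtained for any finite number of unknown random effects. Away from the exceptions, the median reference profile is identified over a class of error tails exactly when a logarithmic integral diverges.

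**Key words and phrases.** Functional data, identifiability, $L$-1 regression, profile control charts, stationary processes.

## 1. Introduction

In many manufacturing processes the quality of an item is recorded as a curve. Monitoring such curves begins with a Phase I model, which describes how they vary while the process is in control [Woodall (2007)]. The components of the model are then used to explain an alarm, by attributing it to the level of the curve, to its shape or to its variability.

Several models separate variation between profiles from correlated variation within a profile. Jensen, Birch and Woodall (2008) use linear mixed models, and Qiu, Zou and Wang (2010) use nonparametric ones. Wei, Zhao and Lin (2012) write a profile as
$$Y(x)=\delta+\mu(x)+s(x)e(x),$$
where $\delta$ is its center, $\mu$ is the *reference profile*, $s$ is the *reference deviation* function and $e$ is stationary. They estimate the three components in turn by medians, and they build their charts on the results.

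This decomposition raises a question that appears not to have been studied. Could the same profiles be described by another center, another pair of reference curves and another stationary error? On a fixed interval the errors do not average out, so the center cannot in general be recovered from a curve, however densely it is measured. Only stationarity separates the components.

We show that stationarity is enough to determine the standard deviation function, apart from a short list of exceptions, and we find the whole list. The same method applies when the center is replaced by finitely many random effects of unknown shape. The reference profile is more delicate because it is a median. It is identified under exponential tails and slightly heavier ones, but it can fail to be identified even when all moments are finite. We locate the exact boundary.

For illustration we use the depth range of the vertical density profile (VDP) data of Walker and Wright (2002). We give two smooth Gaussian models whose centered profiles have exactly the same distribution. In one, the error at the top face of a board has about twenty times the standard deviation of that at the bottom face. In the other, the roles are reversed.

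Section 2 formulates the problem and states the results. Section 3.1 presents examples, and Section 3.2 compares the results with earlier work. Section 4 contains a discussion. The conditions are collected in the Appendix, and the proofs are given in the supplementary material that follows it.

## 2. Identification methodology

### 2.1. Phase I profiles with latent centers

Let $I=[a,b]$ and $L=b-a$. Independent profiles are measured at locations $x_{i,j}\in I$ according to
$$Y_{i,j}=\delta_i+\mu(x_{i,j})+s(x_{i,j})e_i(x_{i,j}). \tag{1}$$
Each $e_i$ is a copy of a stationary process $e$ on $\mathbb R$, normalized by $\operatorname{median}\{e(0)\}=0$ and $\operatorname{median}\{|e(0)|\}=1$. Nothing is assumed about $\delta_i$ or about its dependence on $e_i$.

Two conventions follow the simulation model of Wei, Zhao and Lin (2012). First, the errors are indexed by location rather than by measurement number. Second, the center is latent. It cannot literally be the sample median of a profile with an odd number of measurements, since one of the variables $\mu(x_{i,j})+s(x_{i,j})e_i(x_{i,j})$ would then vanish. That event has probability zero when the errors have a density.

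We call $(\mu,s,e)$ a *specification*. Two specifications $(\mu,s,e)$ and $(\tilde\mu,\tilde s,\tilde e)$ are *equivalent* if every contrast
$$\sum_{j=1}^m c_j\{\mu(x_j)+s(x_j)e(x_j)\},\qquad x_j\in I,\quad \sum_{j=1}^m c_j=0,$$
has the same distribution under both. This means that the median-centered profiles have the same distribution on every design. The uncentered profiles carry no further information, since a suitable center produces any conditional distribution of $Y(a)$ given the contrasts. An additive constant in $\mu$ is never identified.

### 2.2. Identifying the variability

#### 2.2.1. A single random center

Let $\rho$ be the correlation function of $e$, and let $\sigma(x)=s(x)\operatorname{sd}\{e(0)\}$ be the standard deviation function. For two specifications, put
$$p=(\sigma+\tilde\sigma)/2,\qquad q=(\sigma-\tilde\sigma)/2.$$

**Theorem 1.** *Suppose that two equivalent specifications satisfy Conditions 1 and 2 (in the Appendix). Then $\tilde\sigma=\sigma$ on $I$ and $\tilde\rho=\rho$ on $[-L,L]$, unless one of the following holds.*

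*(i) For some $A>0$, $\kappa\in\mathbb R$ and $c\ne1$, we have $\sigma(x)=Ae^{\kappa x}$, $\tilde\sigma=c\sigma$ and*
$$c^2\tilde\rho(u)=\rho(u)+(c^2-1)\cosh(\kappa u),\qquad |u|\le L.$$

*(ii) For some $|\kappa|<\lambda$,*
$$\rho(u)=\tilde\rho(u)=\frac{\cosh(\kappa u)}{\cosh(\lambda u)},$$
*and $p,q$ are, in some order, nonzero multiples of $e^{(\kappa+\lambda)x}$ and $e^{(\kappa-\lambda)x}$.*

*(iii) For some $\lambda>0$ and $x_0\in\mathbb R$, we have $\rho(u)=\tilde\rho(u)=1/\cosh(\lambda u)$. With $t=\lambda(x-x_0)$, the functions $p,q$ are, in some order, nonzero multiples of $\sinh t$ and $1/\cosh t$, or of $\cosh t$ and $1/\sinh t$.*

*Conversely, two Gaussian specifications with the same $\mu$ are equivalent whenever they are related as in (i), (ii) or (iii).*

Case (i) includes homoscedastic errors. Once the scale is not exponential, only the correlations in (ii) and (iii) can obstruct identification. Section 3.1 shows that all three cases occur.

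#### 2.2.2. Several random effects

Profiles may also differ by a tilt or by other features. Consider
$$Y(x)=\mu(x)+\sum_{k=1}^K\delta_kB_k(x)+s(x)e(x), \tag{2}$$
where $K$ and the functions $B_k$ are unknown. The $\delta_k$ have finite variance and may depend on $e$.

A kernel has *finite rank* if it is a finite sum of products $f(x)g(y)$. If two models of the form (2) have the same covariance, then
$$\sigma(x)\sigma(y)\rho(x-y)-\tilde\sigma(x)\tilde\sigma(y)\tilde\rho(x-y) \tag{3}$$
has finite rank. Conversely, a symmetric kernel of finite rank is a difference of two covariances of finite rank, so it can be offset by independent Gaussian effects. The next theorem therefore describes all ambiguity in $(\sigma,\rho)$ that is left by the covariance of (2). An *exponential polynomial* is a finite linear combination of functions $u^ne^{cu}$, with $n\ge0$ an integer and $c\in\mathbb C$.

**Theorem 2.** *Under Conditions 1 and 2 for both specifications, the kernel (3) has finite rank on $I^2$ if and only if one of the following holds.*

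*(i) For some $c>0$, we have $\tilde\sigma=c\sigma$, and $\rho-c^2\tilde\rho$ is an exponential polynomial on $[-L,L]$.*

*(ii) There are $\lambda>0$, an exponential polynomial $h$ and a nonzero odd rational function $R$ such that*
$$\rho(u)=\tilde\rho(u)=\frac{h(u)}{\cosh(\lambda u)}\quad(u\in\mathbb R),\qquad \frac{q(x)}{p(x)}=R(e^{2\lambda x})\quad(x\in I).$$

A correlation of type (ii) is analytic and decays exponentially, though not faster than every exponential. This excludes the Matérn, powered exponential, Gaussian, Cauchy and compactly supported families. For all of these, $s$ is identified up to a constant factor, whatever the random effects are.

### 2.3. Identifying the reference profile

The mean profile $\mu+s\,\mathbb Ee(0)$ is always identified up to an additive constant. To pass from the mean to the median, we need the marginal distribution of the error. Condition 3 (in the Appendix) controls its tails by requiring $\mathbb E\exp\{c\,w(|e(0)|)\}<\infty$ for a given weight $w$ and some $c>0$. Define
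$$\mathcal L(w)=\int_1^\infty\frac{w(t)}{t^2}\,dt.$$

**Theorem 3.** *Let $\mu$ and $s$ be as in Condition 2, with $s$ not of the form $Ae^{\kappa x}$, and let $w$ be a weight as in Condition 3.*

*(i) Suppose that $\mathcal L(w)=\infty$. Let $e$ satisfy Conditions 1–3, with $\rho$ not of the form $\cosh(\kappa u)/\cosh(\lambda u)$. Then, for every equivalent specification satisfying Conditions 1 and 2, the difference $\tilde\mu-\mu$ is constant, $\tilde s=s$, and $\tilde e(0)$ has the distribution of $e(0)$.*

*(ii) Suppose that $\mathcal L(w)<\infty$. Then there are a process $e$ satisfying Conditions 1–3 and a constant $c\neq0$ such that*
$$(\mu,s,e)\quad\text{and}\quad(\mu+cs,\,s,\,-e)$$
*are equivalent. Moreover, $e$ can be obtained by normalizing $G+Z$, where $G$ is any prescribed centered Gaussian process satisfying Condition 1. The process $Z$ is independent of $G$, is finitely dependent, has all moments, and vanishes on $I$ with probability arbitrarily close to one.*

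Thus $w(t)=t/\log(\mathrm e+t)$ guarantees identification, whereas $w(t)=t/\log^2(\mathrm e+t)$ does not. In (ii), the two reference profiles differ in shape because $s$ is not constant.

**Summary of the identification procedure.** Under Theorem 3(i), the components are determined in three steps.

1. The variances of $Y(x)-Y(y)$ determine $\sigma$.
2. The distributions of these differences at one suitable lag determine the distribution of $[e(0)-\mathbb Ee(0)]/\operatorname{sd}\{e(0)\}$.
3. If that distribution has median $m_0$ and median absolute deviation (MAD) $d_0$, then $s=d_0\sigma$ and
$$\mu(x)-\mu(y)=\mathbb E\{Y(x)-Y(y)\}+m_0\{\sigma(x)-\sigma(y)\}.$$

Only pairwise differences are used. Hence two measurements per profile suffice, if their locations are independent of the profile and have a positive density on $I^2$.

## 3. Application

### 3.1. Equivalent models for VDP-like profiles

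The VDP measurements cover the depths $I=[0,0.626]$. The examples below are exact calculations on this interval and are not fits to the data. The functions in Theorem 1(ii) and (iii) are valid correlations, since
$$\int_{\mathbb R}\frac{\cosh(\kappa u)}{\cosh(\lambda u)}e^{i\omega u}\,du=\frac{2\pi}{\lambda}\,\frac{\cos\{\pi\kappa/(2\lambda)\}\cosh\{\pi\omega/(2\lambda)\}}{\cosh(\pi\omega/\lambda)+\cos(\pi\kappa/\lambda)}>0.$$

**Mirror images.** Put $t=(x-0.313)/0.313$, and take Gaussian errors with correlation $1/\cosh(u/0.313)$. By Theorem 1(iii), the choices
$$\sigma(x)=\frac1{\cosh t}+\frac{\sinh t}{2},\qquad \tilde\sigma(x)=\frac1{\cosh t}-\frac{\sinh t}{2}$$
are equivalent. Table 1 shows how different they are. No chart based on centered profiles can detect a change from one to the other.

*Table 1. Two equivalent standard deviation functions.*

| $t$ | $-1$ | $-0.5$ | $0$ | $0.5$ | $1$ |
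|---|---|---|---|---|---|
| $\sigma$ | 0.060 | 0.626 | 1.000 | 1.147 | 1.236 |
| $\tilde\sigma$ | 1.236 | 1.147 | 1.000 | 0.626 | 0.060 |

**Independent centers.** Suppose that two models for the uncentered profiles have the same covariance, and that their centers are uncorrelated with their errors. Then $\sigma^2-\tilde\sigma^2=4pq$ is constant. Apart from constant scales, Theorem 1 leaves only the pair $A\cosh t$ and $A|\sinh t|$, where $t=\lambda(x-x_0)$ and $\rho(u)=1/\cosh(\lambda u)$.

This pair has a simple origin. If the $\zeta_k$ are independent standard normal variables, then $\sum_{k\ge0}\zeta_k\tanh^kt$ has covariance $\cosh t\cosh t'/\cosh(t-t')$. Regarding $\zeta_0$ as a center leaves the covariance $\sinh t\sinh t'/\cosh(t-t')$. The link between such series and the hyperbolic secant is well known [Dembo et al. (2002)], and so is their self-similarity [Peres and Virág (2005)].

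**Exponential correlation.** The Gaussian simulation of Wei, Zhao and Lin (2012) has a constant scale and $\rho(u)=e^{-8|u|}$. For any $c>1$, the function $(e^{-8u}+c^2-1)/c^2$ is positive, decreasing and convex on $[0,L]$. Continue it along its tangent until it reaches zero, and set it equal to zero afterwards. By Pólya's criterion, its even extension is a correlation function. Theorem 1(i) then shows that the error scale in that model can be multiplied by any $c>1$. The same construction works for $\kappa\ne0$ when $c-1$ is small.

### 3.2. Comparisons with other approaches

Anderes and Stein (2011) and Kim and Zhu (2016) estimate the scale of a modulated stationary process from its local behavior. In the latter paper, $1-\rho(u)$ is of order $|u|^\alpha$ with $\alpha<2$, so that small increments reveal $\sigma$ up to a factor. For differentiable errors, their leading term reveals only $\sigma'^2-\rho''(0)\sigma^2$. Theorem 1 needs no roughness, and it also settles the factor.

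Descary and Panaretos (2019) prove that a covariance has at most one decomposition into an analytic part of finite rank and a banded part. Their two components are uncorrelated. Theorem 2 treats a different class of errors. It needs no banding, analyticity or absence of correlation, and its conditions are necessary as well as sufficient.

In short panels with stationary errors, Khan and Tamer (2026) note that the error covariance is identified only up to an additive constant. This corresponds to Theorem 1(i) with $\kappa=0$. The general idea that heteroscedasticity can restore identification is familiar from Rigobon (2003).

Equations related to (3) occur in the theory of integrable systems. Buchstaber and Krichever (1996) study $\sum_kc_k(x+y)\psi_k(x)\psi_k(y)=1$, which resembles our case of independent centers. Braden and Buchstaber (1997) find the analytic solutions of an equation similar to (S.5) below. Theorem 2 allows any finite rank and assumes only continuous correlations.

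Finally, it is known that a limited set of projections determines a distribution under quasi-analyticity, and may fail to do so otherwise [Bélisle, Massé and Ransford (1997), Masten (2018), Gaillac and Gautier (2021)]. Theorem 3(i) combines that principle with Theorem 1. The additional difficulty in Theorem 3(ii) is to match all contrasts over a continuum of locations while keeping the errors stationary.

## 4. Discussion

Outside explicit exceptional families, the variability in model (1) is a property of the profiles and does not depend on a convention for their centers. Under a sharp tail condition, the same is true of the reference profile. The exceptions do not affect false alarm rates, since equivalent models produce the same centered data. They affect the interpretation of the fitted components.

**$L$-1 versus $L$-2 references.** Medians are usually preferred to means when the tails are heavy. With latent centers, identification favors the mean. The mean profile is identified whenever the errors are integrable, while the median profile can be lost through a rare contamination having all moments. Theorem 3(ii) proves that the discrepancy is nonzero, but it gives no useful bound on its size.

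Several limitations remain. First, the decay of the correlation cannot simply be dropped. On a closed subinterval of $(0,\pi)$, the pairs $(\sigma,\rho)=(1,\cos2u)$ and $(2\sin x,\cos u)$ both give $\operatorname{Var}\{Y(x)-Y(y)\}=4\sin^2(x-y)$. Second, errors with infinite variance are not covered. Third, the positive results require locations that range over the interval, although the counterexamples apply to every fixed grid. Finally, we have not studied rates of estimation.

## Appendix: Conditions of Theorems 1–3

**Condition 1** (Dependence condition). The process $e$ is strictly stationary on $\mathbb R$ and has finite positive variance. Its correlation function $\rho$ is continuous, and $\rho(u)\to0$ as $|u|\to\infty$.

**Condition 2** (Smoothness condition). The function $\mu$ is continuous, and $s$ is positive and belongs to $\mathcal C^3(I)$. The medians of $e(0)$ and $|e(0)|$ are unique and equal $0$ and $1$, respectively.

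**Condition 3** (Tail condition). For some $c>0$, we have $\mathbb E\exp\{c\,w(|e(0)|)\}<\infty$. Here the weight $w$ is nondecreasing on $[0,\infty)$, satisfies $0\le w(t)\le t$, and has $w(t)/t$ nonincreasing.

Condition 1 imposes no rate of decay. A weight as in Condition 3 satisfies $w(\sum t_k)\le\sum w(t_k)$, and $w(Ct)\le Cw(t)$ for $C\ge1$. By the Cauchy–Schwarz inequality, the random variables satisfying the tail bound therefore form a linear space.

## Supplementary material: Proofs of Theorems 1–3

We write $f_x$ for $f(x)$ and put $\partial=\partial/\partial x+\partial/\partial y$. Inside a kernel, $\rho$ stands for $\rho(x-y)$. Four classical facts are used.

**(F1)** A correlation function satisfying Condition 1 is strictly positive definite. Indeed, its spectral measure has no atoms, while a nontrivial trigonometric sum has only countably many zeros. Hence, on any interval $J$, the functions $\rho(x-\cdot)$, $x\in J$, are linearly independent.

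**(F2)** A correlation function that is analytic near zero extends analytically to a horizontal strip containing $\mathbb R$ [Lukacs (1970), Section 7.1].

**(F3)** If $h$ is continuous and $h(x-y)$ has finite rank on $J^2$, then $h$ is an exponential polynomial on $J-J$. This is Levi-Civita's theorem. To recall the proof, take a minimal representation $\sum f_k(x)g_k(y)$. Integration against smooth test functions shows that the factors are smooth. Then $\partial h=0$ gives a linear differential system with constant coefficients for the $f_k$.

**(F4)** Suppose that $r$ is meromorphic on $\mathbb C$ and that $r,r'$ satisfy a nontrivial polynomial relation with constant coefficients. Then $r$ is elliptic, rational, or a rational function of $e^{cx}$ for some $c\in\mathbb C$. This is the theorem of Briot, Bouquet and Weierstrass; see Eremenko, Liao and Ng (2009).

### S.1. An algebraic lemma

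Let $\mathcal M$ be the field of meromorphic functions on $\mathbb C$. Let $\mathcal A$ be the ring of finite sums of products $f(x)g(y)$ with $f,g\in\mathcal M$. Products of linearly independent functions of separate variables are linearly independent, so $\mathcal A=\mathcal M\otimes_{\mathbb C}\mathcal M$.

**Lemma 1.** *Let $z=(z_1,\dots,z_k)$ consist of algebraically independent elements of $\mathcal M$, and let $H$ be meromorphic on $\mathbb C^2$. Let $U_1,U_2$ be nonzero polynomials in $2k$ variables, with greatest common divisor $U$. If $U_j(z_x,z_y)H\in\mathcal A$ for $j=1,2$, then $U(z_x,z_y)H\in\mathcal A$.*

*Proof.* Choose a basis $(m_\alpha)$ of $\mathcal M$ over $\mathbb C(z)$. The products $m_\alpha(x)m_\beta(y)$ form a basis of $\mathcal A$ over $\mathcal B=\mathbb C(z)\otimes_{\mathbb C}\mathbb C(z)$. The ring $\mathcal B$ is a localization of the polynomial ring in $2k$ variables. It therefore has unique factorization, and $U_1/U$ and $U_2/U$ are coprime in it.

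With $H_j=U_jH\in\mathcal A$, we have $(U_2/U)H_1=(U_1/U)H_2$. Thus $U_1/U$ divides every coordinate of $H_1$, and dividing gives $UH\in\mathcal A$. ∎

### S.2. Proof of Theorem 2

Case (i) clearly gives finite rank. In case (ii), the kernel (3) equals
$$2p_xp_y\{R(e^{2\lambda x})+R(e^{2\lambda y})\}\rho.$$
Since $R$ is odd, $X+Y$ divides the numerator of $R(X)+R(Y)$. Also,
$$(e^{2\lambda x}+e^{2\lambda y})\rho=2e^{\lambda(x+y)}h(x-y).$$
Hence (3) has finite rank.

For necessity, put $\phi=\sigma/\tilde\sigma$. If $\phi$ is constant, then (F3) gives (i). Assume from now on that it is not. With $\Pi=\phi_x\phi_y$, write
$$F(x,y):=\Pi\rho-\tilde\rho=\sum_{k=1}^df_k(x)g_k(y), \tag{S.1}$$
where $d$ is minimal. By symmetry, both $(f_k)$ and $(g_k)$ are bases of the space $V$ spanned by the sections $F(x,\cdot)$.

**Step 1: The correlations are analytic.** Choose an open interval $J\subset I$ on which $\phi'\neq0$. In this step we work on $J^2$, with a representation (S.1) that is minimal there. Take $\eta_k\in\mathcal C_c^\infty(J)$ with $\int g_l\eta_k=\mathbf 1_{\{k=l\}}$. Then
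$$f_k=\phi\cdot\{\rho*(\phi\eta_k)\}-\tilde\rho*\eta_k$$
is twice continuously differentiable, and hence so is each $g_k$. Since $x-y$ is constant in the direction of $\partial$,
$$\partial F=\rho\,\partial\Pi,\qquad \partial^2F=\rho\,\partial^2\Pi. \tag{S.2}$$
Here $\partial\Pi=\phi'_x\phi_y+\phi_x\phi'_y$ has no zero on $J^2$.

Let $v=(f_1,\dots,f_d,f_1',\dots,f_d',\phi,\phi')$. For fixed $y$, the first identity in (S.2) expresses $\rho(x-y)$ as a rational function $\Gamma_y(v_x)$. Substituting this into the second identity gives
$$\sum_{k=1}^dg_k(y)f_k''(x)-\phi_y\Gamma_y(v_x)\phi''(x)=\Delta_y(v_x), \tag{S.3}$$
where $\Delta_y$ is rational with the same nonvanishing denominator.

By (F1), there is $x_1\in J$ such that $g_1,\dots,g_d$ and $\phi(\cdot)\rho(x_1-\cdot)$ are linearly independent. We can thus choose $d+1$ values of $y$ for which (S.3) is a nonsingular linear system in the second derivatives at $x=x_1$. Solving it shows that, near $x_1$, the function $v$ satisfies an autonomous differential equation with analytic right-hand side. Hence $v$ is analytic there.

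It follows that $\rho(x-x_1)=\Gamma_{x_1}(v_x)$ is analytic near $x_1$. By (S.1), so is $\tilde\rho(x-x_1)$. By (F2), both correlations are analytic in a strip.

**Step 2: Continuation to the plane.** Return to $I^2$, and suppose that $\rho,\tilde\rho$ are meromorphic in $S_\tau=\{|\operatorname{Im}u|<\tau\}$. By (F1), some function $\phi(\cdot)\rho(x_2-\cdot)$, $x_2\in I$, lies outside $V$. Choose a functional $g\mapsto\sum_lc_lg(y_l)$ that annihilates $V$ but not this function. Applying it to (S.1) gives
$$\phi(x)\sum_lc_l\phi(y_l)\rho(x-y_l)=\sum_lc_l\tilde\rho(x-y_l),\qquad x\in I.$$
The sum on the left is not identically zero. Hence $\phi$ extends meromorphically to $S_\tau$, and by (S.1) so does every element of $V$.

Now fix $t\in J$ and evaluate $\rho=\partial F/\partial\Pi$ and $\tilde\rho=\Pi\rho-F$ at $(t+u/2,t-u/2)$. These formulas extend $\rho(u)$ and $\tilde\rho(u)$ meromorphically to $S_{2\tau}$. By induction, all functions in (S.1) are meromorphic on $\mathbb C$. By the identity theorem, (S.1) holds on $\mathbb C^2$.

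**Step 3: The correlations coincide.** We first show that $|\phi(x)|\to1$ as $x\to+\infty$. Otherwise there are real points $x_n$, avoiding all poles, such that
$$x_{n+1}-x_n\to\infty,\qquad \frac{\phi(x_n)^2-1}{\phi(x_n)^2+1}\to\gamma\ne0.$$
By Condition 1, the matrices
$$\left[\frac{F(x_j,x_k)}{\{1+\phi(x_j)^2\}^{1/2}\{1+\phi(x_k)^2\}^{1/2}}\right]_{n\le j,k\le n+d}$$
converge to $\gamma$ times the identity of order $d+1$. This is impossible, since their ranks are at most $d$.

Being real and eventually continuous, $\phi$ tends to $1$ or to $-1$. Thus $F(x+t,y+t)\to k_0(x-y)$ as $t\to+\infty$, where $k_0=\rho-\tilde\rho$. The kernel $k_0(x-y)$ therefore has rank at most $d$ on $\mathbb R^2$. If $k_0(u)\ne0$, then $[k_0(u+x_j-x_k)]$ is nonsingular for $d+1$ sufficiently separated points, a contradiction. Hence $\rho=\tilde\rho$.

**Step 4: The form of $q/p$.** Let $r=q/p=(\phi-1)/(\phi+1)$. This function is nonconstant, and it tends to $0$ or $\infty$ as $x\to+\infty$. By Step 3,
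$$(r_x+r_y)\rho=\frac{2F}{(\phi_x+1)(\phi_y+1)}\in\mathcal A.$$
Applying $\partial$ gives $(r'_x+r'_y)\rho\in\mathcal A$. If $r$ and $r'$ were algebraically independent, Lemma 1 would give $\rho\in\mathcal A$, contrary to (F1). Hence (F4) applies to $r$.

If $r$ were elliptic or had a real period, there would be real $t_n\to+\infty$ with $r(x+t_n)\to r(x)$ for every real $x$. This contradicts the existence of a limit at $+\infty$. So either $r$ is rational, or it is rational in some $e^{cx}$ and its periods form a cyclic group with no nonzero real element.

In the second case, the group is invariant under conjugation because $r$ is real on $\mathbb R$. Its generator is therefore $i\pi/\lambda$ for some $\lambda>0$. Then $2\lambda=nc$ for an integer $n$, and the rational function is invariant under multiplication of its argument by $e^{2\pi i/n}$. Thus $r$ is rational in $e^{2\lambda x}$.

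We conclude that $r=R(z)$, where $R$ is rational and nonconstant, and either $z(x)=x$ or $z(x)=e^{2\lambda x}$. In the latter case, $R(\theta X)\equiv R(X)$ only for $\theta=1$.

**Step 5: The form of $\rho$.** Let $\mathcal J$ be the set of polynomials $U(X,Y)$ with $U(z_x,z_y)\rho\in\mathcal A$. It contains the numerator of $R(X)+R(Y)$. By Lemma 1, a nonzero member $U$ of least degree divides every member. It is nonconstant because $\rho\notin\mathcal A$. It has no nonconstant factor in one variable alone, since such a factor is invertible in $\mathcal A$. Moreover, $\mathcal J$ is preserved by the substitution $(x,y)\mapsto(x+t,y+t)$.

Suppose that $z(x)=x$. Then $U(X+t,Y+t)$ is a multiple of $U$ with the same terms of highest degree, and so it equals $U$. Hence $U$ is a polynomial in $X-Y$ and has a factor $X-Y-\theta$. This forces $R(Y+\theta)=-R(Y)$, which no nonconstant rational function satisfies.

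Thus $z(x)=e^{2\lambda x}$. Now $U(tX,tY)$ is a constant multiple of $U$ for each $t>0$. So $U$ is homogeneous and, up to a constant, is a product of factors $X-\theta Y$ with $\theta\ne0$. Each factor gives $R(\theta Y)=-R(Y)$, whence $\theta^2=1$ and $\theta\ne1$. Therefore $\theta=-1$ and $R$ is odd. Since $R'\not\equiv0$, the factor $X+Y$ occurs only once in the numerator of $R(X)+R(Y)$.

We may thus take $U=X+Y$, which means that $\cosh\{\lambda(x-y)\}\rho\in\mathcal A$. By (F3) and analyticity, $\cosh(\lambda u)\rho(u)$ is an exponential polynomial on $\mathbb R$. This proves (ii). ∎

### S.3. Proof of Theorem 1

Equality of the variances of $Y(x)-Y(y)$ is equivalent to
$$\sigma_x\sigma_y\rho-\tilde\sigma_x\tilde\sigma_y\tilde\rho=\alpha_x+\alpha_y,\qquad \alpha=(\sigma^2-\tilde\sigma^2)/2=2pq. \tag{S.4}$$

**Proportional scales.** If $\tilde\sigma=c\sigma$, then (S.4) reads
$$\rho-c^2\tilde\rho=(1-c^2)\cosh(\log\sigma_x-\log\sigma_y).$$
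For $c=1$, this gives $\rho=\tilde\rho$ on $[-L,L]$. For $c\ne1$, it shows that $|\log\sigma_x-\log\sigma_y|$ depends only on $x-y$. Then $|(\log\sigma)'|$ is constant, and by continuity so is $(\log\sigma)'$. This is case (i).

**Nonproportional scales.** Now Theorem 2(ii) and its proof apply, with $F=(\alpha_x+\alpha_y)/(\tilde\sigma_x\tilde\sigma_y)$. The function $1/\tilde\sigma$ belongs to $V$. This is clear if $\alpha$ is a constant, which must be nonzero. Otherwise it follows from
$$\tilde\sigma(y_1)F(\cdot,y_1)-\tilde\sigma(y_2)F(\cdot,y_2)=\{\alpha(y_1)-\alpha(y_2)\}/\tilde\sigma.$$
Hence $\tilde\sigma$, $\sigma=\phi\tilde\sigma$, $p$ and $q$ are meromorphic on $\mathbb C$ and real on $\mathbb R$. Since $\rho=\tilde\rho$, equation (S.4) becomes
$$(p_xq_y+q_xp_y)\rho=p_xq_x+p_yq_y. \tag{S.5}$$

Rescale the locations so that $\rho''(0)=-1$. After exchanging the specifications if necessary, we have $q>0$ on a subinterval of $I$. There write $p=e^{M-N}$ and $q=e^{M+N}$. Then (S.5) gives
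$$\rho(x-y)=\frac{\cosh(M_x-M_y)}{\cosh(N_x-N_y)}. \tag{S.6}$$
For $x=t+u/2$ and $y=t-u/2$, with derivatives evaluated at $t$,
$$\log\cosh(M_x-M_y)=\frac{u^2}{2}M'^2+\frac{u^4}{24}(M'M'''-2M'^4)+O(u^6),$$
and likewise for $N$.

Put $P=p'/p=M'-N'$ and $Q=q'/q=M'+N'$. The terms of order two in the logarithm of (S.6) give $PQ=-1$. The terms of order four show that
$$\tfrac12(PQ''+QP'')+P^2+Q^2=C$$
for a constant $C$. Since $(PQ)''=0$, the first term equals $-P'Q'=-(P'/P)^2$. Therefore
$$Q=-1/P,\qquad P'^2=P^4-CP^2+1. \tag{S.7}$$
By continuation, these identities hold on $\mathbb C$.

If $P$ is constant, then so is $Q$, and they have opposite signs. Equation (S.6) gives case (ii), with $\kappa=(P+Q)/2$ and $\lambda=|P-Q|/2$.

If $P$ is not constant, then (S.7) gives $P''=2P^3-CP$. By Theorem 2(ii), the function $r=q/p$ is rational in a real exponential. Hence $P+1/P=-r'/r$ has a finite limit as $x\to+\infty$. For large real $x$, the function $P$ is thus bounded and continuous, and it has at most two limit points. So it converges to a real number $P_\infty$. Then $P'^2$ and $P''$ converge too, and their limits are zero because $P$ is bounded. Consequently,
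$$P_\infty^4-CP_\infty^2+1=0,\qquad 2P_\infty^3=CP_\infty.$$
These equations force $C=2$, so that $P'=\pm(1-P^2)$.

The real nonconstant solutions are $P=\pm\tanh(x-x_0)$ and $P=\pm\coth(x-x_0)$. Integrating $P$ and $Q=-1/P$ gives the pairs $p,q$ in case (iii). Substitution in (S.5) gives $\rho(u)=1/\cosh u$. Undoing the rescaling restores $\lambda$.

**The converse.** Case (i) satisfies (S.4), and cases (ii) and (iii) satisfy (S.5). For (iii), this follows from $\sinh2t+\sinh2t'=2\sinh(t+t')\cosh(t-t')$. The variances of pairwise differences determine the variances of all contrasts. Gaussian errors with median zero also have mean zero, so the specifications are equivalent. ∎

### S.4. Proof of Theorem 3(i)

We use Beurling's gap theorem [Koosis (1988), Chapter VII]. It states that a finite complex measure $\Omega$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and
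$$\int_1^\infty t^{-2}\log|\Omega|([t,\infty))\,dt=-\infty.$$

Theorem 1 gives $\tilde\sigma=\sigma$. Let $X$ and $\tilde X$ be the errors standardized to have mean zero and variance one. Since $\log\sigma$ is not affine, there is a lag $u$ for which $\sigma(x+u)/\sigma(x)$ ranges over a nondegenerate interval $\Theta$. Subtracting means from the pairwise differences and using stationarity, we obtain
$$X(0)-\theta X(u)\overset{d}{=}\tilde X(0)-\theta\tilde X(u),\qquad\theta\in\Theta.$$
The variable $\tilde X(u)$ is a linear combination of two of the variables on the right. It therefore satisfies the tail bound of Condition 3.

Fix $t\ne0$. The function
$$\tau\mapsto\mathbb Ee^{itX(0)+i\tau X(u)}-\mathbb Ee^{it\tilde X(0)+i\tau\tilde X(u)}$$
vanishes on $-t\Theta$. It is the Fourier transform of a measure $\Omega$ that satisfies, for $v>0$,
$$|\Omega|([v,\infty))\le\mathbb P\{X(u)\ge v\}+\mathbb P\{\tilde X(u)\ge v\}\le Ce^{-cw(v)}.$$
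Since $\mathcal L(w)=\infty$, the gap theorem gives $\Omega=0$. Taking $\tau=0$ shows that $X(0)\overset d=\tilde X(0)$.

This common distribution has MAD $1/\operatorname{sd}\{e(0)\}$ and median $-\mathbb Ee(0)/\operatorname{sd}\{e(0)\}$, and the same formulas hold with $\tilde e$. Thus $e(0)$ and $\tilde e(0)$ have the same mean and variance, and hence the same distribution. It follows that $\tilde s=s$. Comparing the means of the pairwise differences shows that $\tilde\mu-\mu$ is constant. ∎

### S.5. Proof of Theorem 3(ii)

We construct a stationary process $X$ with positive median such that every contrast of $sX$ is symmetric.

**Step 1: The amplitudes.** Ingham (1934) proved the following. If $\varepsilon(t)$ decreases to zero and $\int_1^\infty\varepsilon(t)t^{-1}dt<\infty$, then some nonzero continuous function supported in $[-1/2,1/2]$ has a Fourier transform of order $e^{-|z|\varepsilon(|z|)}$.

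Apply this with $\varepsilon(t)=w(t)/t+t^{-1/2}$, and normalize the squared modulus of the transform to be a probability density. Let $\beta$ be the difference of two independent variables with this density. Then $\beta$ has a symmetric density $f_\beta$. Its characteristic function $\psi_\beta$ is nonnegative and vanishes for $|t|\ge1$. Also, $\mathbb E|\beta|^ne^{w(|\beta|)}<\infty$ for every $n\ge0$.

Following Stieltjes' device from the moment problem, let $\xi$ have density $f_\beta(z)(1+\sin2z)$. Its characteristic function is
$$\psi_\xi(t)=\psi_\beta(t)+\frac i2\{\psi_\beta(t-2)-\psi_\beta(t+2)\}, \tag{S.8}$$
which is real on $[-1,1]$.

**Step 2: The process.** Put $\ell=L+2$. Extend $g=1/s$ to a bounded $\mathcal C^3$ function on $\mathbb R$ that is bounded away from zero and has three bounded derivatives. Choose smooth functions $f,\chi$ with values in $[0,1]$ as follows. The function $f$ is supported in $[-1,1]$ and has $f(0)=1$. The function $\chi$ is supported in $(-\ell,\ell)$ and equals one on $[-L-1,L+1]$. For $T\in\mathbb R$, define
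$$H_T(x)=f(x)-\chi(x)g(x+T)/g(T).$$

These functions vanish at zero, are supported in $(-\ell,\ell)$, and have uniformly bounded third derivatives. By Parseval's identity and the Cauchy–Schwarz inequality, their cosine and sine coefficients on $[-\ell,\ell]$ satisfy $\sum_{k\ge1}k^2(|a_k|+|b_k|)\le C$, with $C$ independent of $T$. Put
$$v_{2k-1}(x)=Ck^{-2}\{\cos(k\pi x/\ell)-1\},\qquad v_{2k}(x)=Ck^{-2}\sin(k\pi x/\ell).$$
Since $H_T(0)=0$, on $[-\ell,\ell]$ we have
$$H_T=\sum_k\gamma_k(T)v_k,\qquad\sum_k|\gamma_k(T)|\le1. \tag{S.9}$$

Let $\beta_1,\beta_2,\dots$ be independent copies of $\beta$, independent of $\xi$. Define the continuous random pulse
$$W(x)=\xi f(x)+\chi(x)\sum_k\beta_kv_k(x).$$
Let $(T_n)$ be a Poisson process on $\mathbb R$ of rate $\nu\in(0,1]$, marked by independent copies $W_n$ of $W$ and independent of $G$. Put
$$Z(x)=\sum_nW_n(x-T_n),\qquad X=G+Z.$$
The process $Z$ is stationary and $2\ell$-dependent. It vanishes on $I$ with probability at least $e^{-\nu(L+2\ell)}$, which tends to one as $\nu\to0$.

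To check the tails, let $\epsilon_k=\lceil k/2\rceil^{-2}$ and $S=|\xi|+\sum_k\epsilon_k|\beta_k|$. Then $\sup|W|\le(2C+1)S$, and $S$ has all moments. For $0\le\epsilon\le1$ and $z\ge0$, we have $e^{w(\epsilon z)}\le1+\epsilon ze^{w(z)}$. Hence
$$\mathbb Ee^{w(S)}\le\mathbb Ee^{w(|\xi|)}\prod_k\{1+\epsilon_k\mathbb E|\beta|e^{w(|\beta|)}\}<\infty.$$
On any bounded interval, $|Z|/(2C+1)$ is bounded by a Poisson sum of independent copies of $S$. It follows that $Z$ has all moments and is continuous in mean square, and that $X$ satisfies Conditions 1 and 3.

**Step 3: All contrasts are symmetric.** A contrast of $sZ$ has the form $\sum_jt_jZ(x_j)$, with $x_j\in I$ and $\sum_jt_jg(x_j)=0$. Write $\Lambda_T(h)=\sum_jt_jh(x_j-T)$. By the exponential formula for Poisson processes,
$$\mathbb Ee^{i\sum_jt_jZ(x_j)}=\exp\left(\nu\int\Big[\psi_\xi\{\Lambda_T(f)\}\prod_k\psi_\beta\{\Lambda_T(\chi v_k)\}-1\Big]\,dT\right). \tag{S.10}$$
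If $|\Lambda_T(f)|\le1$, the integrand is real by (S.8).

Suppose that $|\Lambda_T(f)|>1$. Then some $x_j-T$ lies in $[-1,1]$, and so $\chi(x_j-T)=1$ for every $j$. The contrast condition gives $\Lambda_T(H_T)=\Lambda_T(f)$. By (S.9), we have $|\Lambda_T(\chi v_k)|>1$ for some $k$. The product in (S.10) is then zero, and the integrand is again real.

Thus (S.10) is real for every contrast, and in particular for all multiples of a given one. Every contrast of $sZ$ is therefore symmetric. The same holds for $sX$, since $G$ is centered Gaussian.

**Step 4: The median is positive.** Formula (S.10) holds for arbitrary coefficients and locations. Together with (S.8), it shows that, for $t>0$, the characteristic function of $X(0)$ is $\psi_X(t)=|\psi_X(t)|e^{i\vartheta(t)}\ne0$, where
$$\vartheta(t)=\frac\nu2\int_{-1}^1\psi_\beta\{tf(x)-2\}\prod_k\psi_\beta\{tv_k(x)\}\,dx\in[0,1].$$
The integrand is nonnegative and jointly continuous, and it equals one at $(t,x)=(2,0)$. Hence $\vartheta>0$ near $t=2$. By the inversion formula,
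$$\mathbb P\{X(0)>0\}-\frac12=\frac1\pi\int_0^\infty|\psi_X(t)|\frac{\sin\vartheta(t)}{t}\,dt>0.$$

Because of its Gaussian component, $X(0)$ has an everywhere positive density. It therefore has a unique median $m_0>0$ and a unique MAD $d_0>0$. Both $e=(X-m_0)/d_0$ and $-e$ satisfy Conditions 1–3. With $c=-2m_0/d_0$,
$$\mu+se=\mu-\frac{m_0}{d_0}s+\frac{sX}{d_0},\qquad \mu+cs-se=\mu-\frac{m_0}{d_0}s-\frac{sX}{d_0}.$$
By Step 3, the contrasts of these two processes have the same distributions. ∎

## References

Anderes, E. B. and Stein, M. L. (2011). Local likelihood estimation for nonstationary random fields. *J. Multivariate Anal.* **102** 506–520.

Bélisle, C., Massé, J.-C. and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *Ann. Probab.* **25** 767–786.

Braden, H. W. and Buchstaber, V. M. (1997). The general analytic solution of a functional equation of addition type. *SIAM J. Math. Anal.* **28** 903–923.

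Buchstaber, V. and Krichever, I. (1996). Multidimensional vector addition theorems and the Riemann theta functions. *Int. Math. Res. Not.* **1996**, no. 10.

Dembo, A., Poonen, B., Shao, Q.-M. and Zeitouni, O. (2002). Random polynomials having few or no real zeros. *J. Amer. Math. Soc.* **15** 857–892.

Descary, M.-H. and Panaretos, V. M. (2019). Functional data analysis by matrix completion. *Ann. Statist.* **47** 1–38.

Eremenko, A., Liao, L. and Ng, T. W. (2009). Meromorphic solutions of higher order Briot–Bouquet differential equations. *Math. Proc. Cambridge Philos. Soc.* **146** 197–206.

Gaillac, C. and Gautier, E. (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. Preprint.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* **9** 29–32.

Jensen, W. A., Birch, J. B. and Woodall, W. H. (2008). Monitoring correlation within linear profiles using mixed models. *J. Qual. Technol.* **40** 167–183.

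Khan, S. and Tamer, E. (2026). Stationary errors and quantile regression in short panels. arXiv:2608.08750.

Kim, E. J. and Zhu, Z. (2016). One-dimensional nonstationary process variance function estimation. arXiv:1605.06579.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge Univ. Press, Cambridge.

Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin, London.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.* **85** 1193–1250.

Peres, Y. and Virág, B. (2005). Zeros of the i.i.d. Gaussian power series: A conformally invariant determinantal process. *Acta Math.* **194** 1–35.

Qiu, P., Zou, C. and Wang, Z. (2010). Nonparametric profile monitoring by mixed effects modeling. *Technometrics* **52** 265–277.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.* **85** 777–792.

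Walker, E. and Wright, S. P. (2002). Comparing curves using additive models. *J. Qual. Technol.* **34** 118–129.

Wei, Y., Zhao, Z. and Lin, D. K. J. (2012). Profile control charts based on nonparametric $L$-1 regression methods. *Ann. Appl. Stat.* **6** 409–427.

Woodall, W. H. (2007). Current research on profile monitoring. *Produção* **17** 420–425.
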